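\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tp}{^{\!\top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The right tail of the discrete total variation under the uniform null:\\
a uniform saddlepoint expansion and the critical values of the comb test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $d=\sum_i|X_{i+1}-X_i|$ be the discrete total variation of a histogram of $N$
observations in $n\ge4$ equiprobable ordered cells, and let $v=N^2/(N+n)$. For fixed
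$\gamma,\delta\in(0,\frac12)$ we construct an approximation of $\Pr(d\ge k)$ with relative
error at most $v^{-1+\gamma}$ for every integer $k$ between $\E d$ and $2N-\delta v$. The only
condition on $n$ and $N$ is that $v$ exceeds a constant depending on $\gamma$ and $\delta$,
which we do not compute. One bound therefore covers dense, proportional and sparse
histograms, from the centre of the law to large deviations. The resulting test has size at
most its nominal level. For levels up to $\frac12$ within this range of $k$, its critical value
exceeds the exact one by at most two lattice steps, and by at most one if $N\ge n$. The main
ingredient is a double saddlepoint expansion of every order, with a correction modulo $4$,
which stays uniform while the spectral gap of the transfer operator closes. For few cells
and small deviations it is replaced by the continuity-corrected limit law. We also obtain a
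local limit theorem, sharp large deviations for fixed $n$ and for $N$ proportional to $n$, and,
for dense histograms with many cells, the crossover to the Gaussian extreme tail.
\end{abstract}

\section{Introduction}\label{sec:intro}

Distribute $N$ observations independently and uniformly over $n$ ordered cells, and let
$X_1,\ldots,X_n$ be the counts. The comb test of Bani\'c and Elezovi\'c~\cite{ct} rejects
uniformity when the discrete total variation (DTV)
\[
	d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|
\]
is large. Its critical values and $p$-values are determined by the right tail of $d$. We write
\[
	\rho=\frac Nn,\qquad v=\frac{N^2}{N+n}.
\]
Thus $v$ is of order $N$ if $N\ge n$, and of order $N^2/n$ otherwise. It will turn out that
$\sqrt v$ is the scale of the fluctuations of $d$. We assume $n\ge4$, because for $n\le3$ the law
is expressed through binomial distributions~\cite{be}.

The exact law can be computed in $O(nN^3)$ operations~\cite{exact}. Beyond the reach of that
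computation one uses the mean and the variance~\cite{p1,p2} together with a fitted shape.
Bani\'c and Elezovi\'c~\cite{be} showed that, for fixed $n$, $d/\sqrt N$ converges in law to
\[
	S=\frac1{\sqrt n}\sum_{i=1}^{n-1}|W_{i+1}-W_i|,\qquad W_i\ \text{i.i.d.\ }\mathcal N(0,1).
\]
They gave the first four cumulants of $S$ and calibrated gamma and Cornish--Fisher quantiles
on exact tables. As they stress, these quantiles have no error bound and no level guarantee.
Their last two open problems~\cite[Section~9]{be} ask for the local and large deviation
behaviour when $N/n$ has a finite positive limit, and for a lattice approximation of the deep
tail with a proved relative error, matched with the tail of $S$.

We give such an approximation, with an error bound that is uniform in $n$, $N$ and the
threshold. One lattice step near the mean changes the tail by a relative amount of order
$v^{-1/2}$, so an error of that order would not identify the critical value. Our error is
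$v^{-1+\gamma}$.

\paragraph{Relation to the literature.}
We represent the multinomial law by Poisson counts conditioned on their total, and we tilt
both the total and the statistic. This is the double saddlepoint method; see
Skovgaard~\cite{skovgaard} and, for multinomial statistics, Gatto and
Jammalamadaka~\cite{gatto}. For separable statistics $\sum_ih_i(X_i)$ with $n\to\infty$,
Cram\'er-type moderate deviations are due to Ivchenko and Mirakhmedov~\cite{ivchenko} and
Mirakhmedov~\cite{mirakhmedov}. Hwang and Janson~\cite{hwang} proved a local limit theorem
for the number of occupied cells that holds whenever its variance diverges. These results use
the factorisation of the generating function over the cells, which fails for $d$.

The substitute for a product is a transfer operator. Its Gaussian version appears
in~\cite[Remark~4.7]{be}, and transfer matrices underlie the algorithm of~\cite{exact}. The
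spectral method goes back to Nagaev~\cite{nagaev}; see~\cite{km} for sharp large deviations of
a fixed Markov chain. Here the operator varies with $\rho$ and with the tilt. Far in the tail
the histogram becomes an alternating comb, the tilted chain becomes almost periodic, and the
relative spectral gap tends to zero. We deal with this by writing the operator as an explicit
operator of rank two minus a positive operator of trace one. Two further devices are borrowed.
Conditioning on separating sites is used as by Dobrushin and Tirozzi~\cite{dt}. The comparison
of a jittered multinomial vector with a normal one is used as by Ouimet~\cite{ouimet}; for
lattice corrections on convex sets in fixed dimension see Yarnold~\cite{yarnold}.

\paragraph{Contributions.}
All results concern the uniform null and $n\ge4$.
\begin{enumerate}
\item An approximation of $\Pr(d\ge k)$ with relative error $v^{-1+\gamma}$ for
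$\E d\le k\le2N-\delta v$ and large $v$ (Theorem~\ref{thm:main}). In this range it gives level
control and almost exact critical values (Corollary~\ref{cor:level}).
\item Its two components. The first is a saddlepoint expansion of every order, valid in the
same range as soon as either $\min(n,v)$ or the standardized deviation is large
(Theorem~\ref{thm:saddle}). The second is a bound for the continuity-corrected limit law, of
order $1/N$ up to a polynomial in $n$, $k^2/N$ and $\log N$ (Theorem~\ref{thm:limit}).
\item A local limit theorem with two parity classes when $\min(n,v)\to\infty$, and sharp upper
large deviations when $N$ is proportional to $n$ (Corollary~\ref{cor:ray}).
\item For fixed $n$, the minimising sign cone and the prefactor of the deep tail; there are no
switching points (Corollary~\ref{cor:fixed}). For growing $n$ and sufficiently large $N$, the
crossover to the Gaussian extreme tail (Corollary~\ref{cor:cross}).
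\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:results} defines the approximation and states the main results.
Section~\ref{sec:structure} contains three structural lemmas, and Section~\ref{sec:tilted} the
local expansion of the tilted law. Section~\ref{sec:tail} derives the tail bounds and
Section~\ref{sec:regimes} the explicit asymptotic formulas. Sections~\ref{sec:discussion}
and~\ref{sec:open} describe the scope of the results and what remains open.

\section{The approximation and its error}\label{sec:results}

For a vector $x$ of $n$ nonnegative integers put $T=\sum_ix_i$ and
\begin{equation}\label{eq:M}
	M=2T-d=x_1+x_n+2\sum_{i=1}^{n-1}\min(x_i,x_{i+1}).
\end{equation}
Let $w_z(x)=e^{-z}z^x/x!$, and let $\E_z$ refer to i.i.d.\ counts with law $w_z$. The symbols
$\Pr$ and $\E$ without a subscript refer to the multinomial law. The \emph{tilted law}
$\Pr_{z,t}$ has density $e^{td}/Z_n$ with respect to the i.i.d.\ law, where
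$Z_n=Z_n(z,t)=\E_ze^{td}$. If $\mu$ is the mass function of $(T,d)$ under $\Pr_{z,t}$, then
\begin{equation}\label{eq:tilt}
	\Pr(d\ge k)=\frac{Z_ne^{-tk}}{w_{nz}(N)}\sum_{j\ge0}e^{-tj}\mu(N,k+j).
\end{equation}

Let $\Sigma$ be the covariance matrix of $(T,d)$ under $\Pr_{z,t}$, let
$s^2=\det\Sigma/\Sigma_{11}$, and standardize by
\[
	Y_1=\frac{T-\E_{z,t}T}{\sqrt{\Sigma_{11}}},\qquad
	Y_2=\frac1s\Bigl(d-\E_{z,t}d-\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}}}\,Y_1\Bigr).
\]
The Hermite polynomials $H_p$, $p=(p_1,p_2)$, are defined by
$e^{u\cdot y-u\cdot u/2}=\sum_pH_p(y)u^p/p!$. For an integer $r$ put
\[
	c_p(r)=4\,\E_{z,t}\bigl[H_p(Y);\ M\equiv r\ (\mathrm{mod}\ 4)\bigr],\qquad
	h_J(y,r)=e^{-|y|^2/2}\sum_{|p|\le J}\frac{c_p(r)}{p!}H_p(y).
\]
None of these quantities requires the exact law. With $g=\sqrt{w_z}$ define, on
$\ell^2(\{0,1,\ldots\})$,
\[
	K_j(x,y)=g(x)g(y)\,e^{t|x-y|}(-1)^{j\min(x,y)},\qquad b_j(x)=\ii^{jx}g(x).
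\]
By~\eqref{eq:M},
\begin{equation}\label{eq:transfer}
	Z_{n,j}(z,t):=\E_z\bigl[e^{td}\,\ii^{jM}\bigr]=b_j\tp K_j^{n-1}b_j,\qquad j=0,1,2,3.
\end{equation}
The means, $\Sigma$ and the $c_p(r)$ are obtained from finitely many derivatives of these four
functions at one point.

Let $\mathcal R_\delta$ be the set of integers $k$ with $\E d\le k\le2N-\delta v$. For
$k\in\mathcal R_\delta$ the \emph{saddlepoint} is the unique $(z,t)$ with $t\ge0$,
$\E_{z,t}T=N$ and $\E_{z,t}d=k$ (Lemma~\ref{lem:saddle}). Our two approximations are
\begin{align}
	P_J(k)&=\frac{Z_ne^{-tk}}{2\pi\sqrt{\det\Sigma}\;w_{nz}(N)}
	\sum_{j\ge0}e^{-tj}\,h_J\bigl((0,j/s),\,2N-k-j\bigr),\label{eq:PJ}\\
	P_S(k)&=\Pr\bigl(\sqrt N\,S\ge k-\tfrac12\bigr),\notag
\end{align}
where~\eqref{eq:PJ} is evaluated at the saddlepoint. The choice between them depends on
\[
	\nu_k=\min(n,v)+\frac{(k-\E d)^2}{v}.
\]

\begin{theorem}[Uniform tail approximation]\label{thm:main}
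Let $\gamma,\delta\in(0,\frac12)$. There are $J$, $b>0$ and $v_0$, depending only on $\gamma$
and $\delta$, with the following property. Put $\hat P(k)=P_J(k)$ if $\nu_k\ge v^b$, and
$\hat P(k)=P_S(k)$ otherwise. Then for all $n\ge4$ and $N$ with $v\ge v_0$,
\[
	\Bigl|\frac{\Pr(d\ge k)}{\hat P(k)}-1\Bigr|\le v^{-1+\gamma}
	\qquad\text{for every }k\in\mathcal R_\delta .
\]
\end{theorem}

The exact critical value $k_\alpha$ is the least integer $k$ with $\Pr(d\ge k)\le\alpha$. Let
$\hat k_\alpha$ be the least $k\in\mathcal R_\delta$ with
$(1+v^{-1+\gamma})\hat P(k)\le\alpha$, and $\hat k_\alpha=\infty$ if there is none.

\begin{corollary}[Level and critical value]\label{cor:level}
Let $n\ge4$ and $v\ge v_0(\gamma,\delta)$, with $v_0$ large enough.
\begin{enumerate}
\item[(a)] $\Pr(d\ge\hat k_\alpha)\le\alpha$ for every $\alpha$.
\item[(b)] Suppose that $\alpha\le\frac12$ and $k_\alpha,k_\alpha+2\in\mathcal R_\delta$. Then
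$k_\alpha\le\hat k_\alpha\le k_\alpha+2$, and $\hat k_\alpha\le k_\alpha+1$ if $N\ge n$. Moreover
$\hat k_\alpha=k_\alpha$ unless the exact test has size above $(1-2v^{-1+\gamma})\alpha$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} follows from the next two results.

\begin{theorem}[Saddlepoint expansion]\label{thm:saddle}
For $\delta>0$ and $J\ge0$ there are $C$ and $\nu_0$ such that
\[
	\Bigl|\frac{\Pr(d\ge k)}{P_J(k)}-1\Bigr|\le C\,\nu_k^{-(J+1)/6}
\]
whenever $n\ge4$, $v\ge1$, $k\in\mathcal R_\delta$ and $\nu_k\ge\nu_0$.
\end{theorem}

\begin{theorem}[The corrected limit law]\label{thm:limit}
There is an absolute constant $C_0$ with the following property. Let $n\ge4$, let $k\ge\E d$
be an integer, and put $\Lambda=n+k^2/N+\log N$. If $\Lambda^{C_0}\le N$, then
\[
	\Bigl|\frac{\Pr(d\ge k)}{P_S(k)}-1\Bigr|\le\frac{\Lambda^{C_0}}N .
\]
\end{theorem}

The proofs are in Section~\ref{sec:tail}. Note that the bound of Theorem~\ref{thm:saddle}
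improves as $k$ moves into the tail.

\section{The saddlepoint, the sign cones and the transfer operator}\label{sec:structure}

\begin{lemma}[Location of the saddlepoint]\label{lem:saddle}
Let $n\ge4$ and $k_0=\E_\rho d$. Then $k_0\le\E d$. For each $t\ge0$ there is a unique $z$ with
$\E_{z,t}T=N$. Along this curve, with absolute constants,
\[
	ze^{2t}\asymp\rho,\qquad t\,\E_{z,t}M\le Cv,\qquad
	\frac{\mathrm d}{\mathrm dt}\E_{z,t}d=s^2>0 .
\]
In particular every $k\in[k_0,2N-\delta v]$ has a unique saddlepoint, and $0\le t\le C/\delta$.
\end{lemma}

\begin{proof}
Adding one observation increases $\E|X_2-X_1|$ by
\[
	\frac2n\Pr(X_1=X_2)=\frac1{\pi n}\int_{-\pi}^{\pi}\Bigl(1-\frac2n+\frac2n\cos u\Bigr)^N\mathrm du .
\]
For $n\ge4$ this decreases in $N$. So $\E d$ is concave in the sample size, and Jensen's
inequality for a Poisson sample size gives $k_0\le\E d$.

Put $a=ze^{2t}$. The tilted weights are proportional to $e^{-tM}\prod_ia^{x_i}/x_i!$. Let $G(a,t)$
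be the logarithm of their sum; it is convex in $\log a$ and in $t$. Clearly $G\le na$. Vectors
supported on the even interior cells have $M=0$, so $G\ge na/4$. Since
$\E_{z,t}T=\partial G/\partial\log a$,
\[
	\frac{na}{8\log8}\le\frac{G(a,t)-G(a/8,t)}{\log8}\le\E_{z,t}T\le G(ea,t)-G(a,t)\le ena .
\]
As $\E_{z,t}T$ is strictly increasing in $z$, this gives the curve and $a\asymp\rho$.

By convexity in $t$, $t\,\E_{z,t}M\le G(a,0)-G(a,t)\le-\log\Pr_{a,0}(M=0)$. The event $M=0$ is an
intersection of decreasing events, so by Harris' inequality~\cite{harris} its probability is at
least $e^{-2a}\{1-(1-e^{-a})^2\}^{n-1}$. Hence $t\,\E_{z,t}M\le2a+Cn\min(a,a^2)\le Cv$. Implicit
differentiation gives the derivative $\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}=s^2$. Thus
$\E_{z,t}d$ increases from $k_0$ to $2N$ along the curve.
\end{proof}

For $\varepsilon\in\{\pm1\}^{n-1}$ let
$L_\varepsilon=\sum_i\varepsilon_i(x_{i+1}-x_i)=\sum_ia_i(\varepsilon)x_i$, so that
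$d=\max_\varepsilon L_\varepsilon$. The two end coefficients are $\pm1$. The interior ones lie in
$\{0,\pm2\}$, and those that are nonzero alternate in sign. Let $\ell(\varepsilon)$ be the number
of zero coefficients. The two forms with $\ell=0$ are the combs $\pm L$, where
$L=-x_1+2x_2-2x_3+\cdots$. Put $m_\varepsilon(t)=\frac1n\sum_ie^{ta_i(\varepsilon)}$, and write
$m_\pm$ in the case of $\pm L$. Then $\E_ze^{tL_\varepsilon}=\exp\{nz(m_\varepsilon(t)-1)\}$, and
tilting by $e^{tL_\varepsilon}$ gives independent Poisson counts with means
$ze^{ta_i(\varepsilon)}$.

\begin{lemma}[Sign cones]\label{lem:cones}
Let $n\ge3$, $t\ge0$ and $V_t=\sum_{\ell(\varepsilon)\ge1}e^{tL_\varepsilon}$.
\begin{enumerate}
\item[(a)] $nm_\varepsilon(t)\le nm_+(t)-\ell(\varepsilon)t^2$, and
$\E_zV_t\le2\{(1+e^{-zt^2})^{n-2}-1\}\,\E_ze^{tL}$.
\item[(b)] For each $x$, as measures on $\mathbb Z$,
$\;|e^{td}\delta_d-e^{tL}\delta_L-e^{-tL}\delta_{-L}|\le V_t(\delta_d+\delta_L+\delta_{-L})$.
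\item[(c)] Given $x_3,\ldots,x_n$, the value of $(T,L_\varepsilon)$ determines $(x_1,x_2)$, and the
value of $(T,d)$ leaves at most four pairs $(x_1,x_2)$.
\item[(d)] If $n\ge4$, every $L_\varepsilon$ has two coefficients that differ by one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\iota=(\varepsilon_1-\varepsilon_{n-1})/2\in\{0,\pm1\}$,
\begin{equation}\label{eq:cone}
	n(m_\varepsilon-1)=(n-2-\ell)(\cosh2t-1)+2(\cosh t-1)+\iota\,(\sinh2t-2\sinh t).
\end{equation}
For $L$ we have $\iota=0$ if $n$ is even and $\iota=1$ if $n$ is odd. This settles $\ell=0$. For
$\ell\ge1$ use
\[
	(\cosh2t-1)-(\sinh2t-2\sinh t)=(e^t-1)(1-e^{-2t})\ge t^2 .
\]
The bound for $V_t$ follows because $2\binom{n-2}\ell$ sign vectors have $\ell$ zero coefficients.

(b) If $d>|L|$, all three weights are at most $e^{td}\le V_t$. If $d=|L|$, the left side has mass
$e^{-t|L|}\le1$, and $V_t\ge1$ because its terms come in pairs $\pm\varepsilon$.

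(c) The coefficient $a_1$ is odd and $a_2$ is even, and there are four choices of
$(\varepsilon_1,\varepsilon_2)$.

(d) We have $a_1=\pm1$, and the interior coefficients include either $0$ or both $2$ and $-2$.
\end{proof}

Let $g_\pm=\sqrt{w_{z\exp(\pm2t)}}$, $\check g_-(x)=(-1)^{jx}g_-(x)$ and
\[
	\Theta=\exp\{z(\cosh2t-1)\}.
\]
The identity $e^{t|u|}=e^{tu}+e^{-tu}-e^{-t|u|}$ leads to the decomposition $K_j=R_j-Q_j$, where
\begin{equation}\label{eq:rank2}
	R_j=\Theta\,(g_+\check g_-\tp+\check g_-g_+\tp),\qquad
	Q_j(x,y)=g(x)g(y)\,e^{-t|x-y|}(-1)^{j\max(x,y)} .
\end{equation}
By symmetry it suffices to check this for $x\ge y$, where it is immediate. We have
$g_+\tp g_+=\check g_-\tp\check g_-=1$ and $\Theta\,g_+\tp\check g_-=r_j$, where $r_j=1$ for even $j$
and $r_j=e^{-2z}$ for odd $j$. So $R_j$ has the eigenvalues $r_j\pm\Theta$, with eigenvectors
$g_+\pm\check g_-$. These formulas are analytic in $(\log z,t)$ and hold for complex parameters.

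\begin{lemma}[The spectrum]\label{lem:spectrum}
For $z>0$ and $t\ge0$ the operator $K_0$ has exactly one positive eigenvalue
$\lambda=\lambda(z,t)$. It is simple, $\Theta\le\lambda\le\Theta+1$, and the rest of the spectrum
lies in $[1-\lambda,0]$.
\end{lemma}

\begin{proof}
The kernel $e^{-t|x-y|}$ is positive semidefinite, so $Q_0\ge0$, and $\tr Q_0=1$. Hence
$R_0-I\le K_0\le R_0$. Therefore $K_0$ has at most one positive eigenvalue, counted with
multiplicity, and its top eigenvalue lies in $[\Theta,\Theta+1]$. Since $\tr K_0=1$, the moduli of
all other eigenvalues sum to $\lambda-1$.
\end{proof}

\section{The tilted law}\label{sec:tilted}

In this section we fix $A\ge1$ and assume
\begin{equation}\label{eq:H}
	n\ge4,\qquad v\ge1,\qquad0\le t\le A,\qquad A^{-1}\le z/\rho\le A .
\end{equation}
The point $(z,t)$ need not be a saddlepoint. Constants $c,C>0$ depend only on $A$ and on the order
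of the expansion. Put
\[
	\tau=t\sqrt z,\qquad\nu=\min(n,v)+vt^2,
\]
so that $1\le\nu\le Cv$. For $\zeta\in\mathbb C^2$ let
\[
	B(\zeta)=\E_{z,t}e^{\zeta_1T+\zeta_2d},\qquad
	\|\zeta\|^2=N|\zeta_1+2\zeta_2|^2+v|\zeta_2|^2 .
\]
The norm reflects the identity $\zeta_1T+\zeta_2d=(\zeta_1+2\zeta_2)T-\zeta_2M$. The characteristic
function is $\phi(\theta)=B(\ii\theta)$, where $\theta=(\xi,\eta)$. The four frequencies
$\theta_j=j(\pi,-\pi/2)$, $0\le j\le3$, satisfy $e^{\ii\theta_j\cdot(T,d)}=\ii^{jM}$. Write
$\langle u\rangle$ for the distance from $u$ to $2\pi\mathbb Z$. The $\|\cdot\|$-distance on the torus
from $\theta$ to the nearest $\theta_j$ is $\varrho(\theta)$, where
\[
	\varrho(\theta)^2=N\langle\xi+2\eta\rangle^2+\tfrac1{16}v\langle4\eta\rangle^2 .
\]

For a large constant $\tau_0=\tau_0(A)$ we distinguish three cases:
\[
	\text{(I) }\tau\le\tau_0;\qquad
	\text{(II) }\tau>\tau_0,\ n>\tau^4;\qquad
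	\text{(III) }\tau>\tau_0,\ n\le\tau^4 .
\]
In case (I), $\nu\asymp\min(n,v)$. In cases (II) and (III), $z\ge\tau_0^2/A^2$ is large,
$v\asymp N\asymp nz$, $\|\zeta\|\asymp\sqrt N|\zeta|$ and $\nu\asymp n\tau^2$. The constants in the
treatment of (II) and (III) do not depend on $\tau_0$; these two cases fix its value.

\subsection{Blocks of cells}

\begin{lemma}[One block]\label{lem:block}
Let $\chi(\theta)$ be the conditional characteristic function of $(T,d)$ under $\Pr_{z,t}$, given
arbitrary values of all counts outside five consecutive interior cells.
\begin{enumerate}
\item[(a)] If $t$ is real, of either sign, and $|t|\sqrt{1+z}\le A_1$, then with $c=c(A_1)$,
\[
	1-|\chi|\ge c\min\{1,\ z\langle\xi+2\eta\rangle^2+\min(z,z^2)\langle\xi\rangle^2\}.
\]
\item[(b)] If $0\le t\le A$ and $z$ exceeds a constant depending on $A$, then
\[
	1-|\chi|\ge c\min\{1,\ z\langle\xi+2\eta\rangle^2+z\langle\xi-2\eta\rangle^2\}.
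\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts. If a law dominates $\kappa$ times a law with characteristic function $\chi_0$,
then $1-|\chi|\ge\kappa(1-|\chi_0|)$. For the uniform law on $l\ge2$ consecutive integers,
$1-|\chi_0(u)|\ge c\min(1,l^2\langle u\rangle^2)$.

(a) Condition further on the last two cells of the block, and call the free counts $y_1,y_2,y_3$.
Let $q=\lfloor z\rfloor$, $l=\lceil\sqrt z\,\rceil$, and take the integer intervals
$I_1=(q-l,q]$, $I_2=[q,q+l]$ and $I_3=[q+l,q+2l)$. A unit change of one count changes $d$ by at most
two. So the conditional density with respect to $w_z^{\otimes3}$ is at least
\[
	e^{-2|t|\sum|y_i-q|}\big/\E_ze^{2|t|\sum|y_i-q|},
\]
which is at least $c$ when all $y_i$ lie in $I_1\cup I_2\cup I_3$. Put $z_*=\min(1,z)$. The
conditional law dominates $cz_*$ times the uniform law on $I_1\times I_2\times I_1$, and also
$cz_*^2$ times the uniform law on $I_1\times I_2\times I_3$. Raising $y_2$ by one changes $(T,d)$ by
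$(1,2)$ on the first set and by $(1,0)$ on the second. The two facts give (a).

(b) The conditional weight of the block is the maximum of $2^6$ functions $e^{tL_\varepsilon}$, where
$\varepsilon$ now lists the signs of the six edges that meet the block. Choose $\varepsilon$ to maximise
$\E_ze^{tL_\varepsilon}$. When the two outer signs are given, the computation in~\eqref{eq:cone} shows
that this expectation is a nondecreasing function of the number of sign changes. We may therefore
take the first five signs alternating. The conditional law then dominates $2^{-6}$ times a product
of Poisson laws whose first four means alternate between $ze^{2t}$ and $ze^{-2t}$. Restrict each of
these four counts to the $\lfloor\sqrt z\rfloor$ integers just above $ze^{2t}$ or just below
$ze^{-2t}$, according to its mean. This gives a component of mass at least $c$ in which they are
independent and uniform. On it, one of the second and third cells is a peak and the other a valley.
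Raising them changes $(T,d)$ by $(1,2)$ and $(1,-2)$, respectively.
\end{proof}

\subsection{The moment generating function}

Let $\Gamma(\zeta)=\zeta\cdot\E_{z,t}(T,d)+\frac12\zeta\tp\Sigma\zeta$. The next bound is the main
step of the paper.

\begin{proposition}[Gaussian bound in a complex ball]\label{prop:mgf}
Under~\eqref{eq:H}, $\zeta\tp\Sigma\zeta\le C\|\zeta\|^2$ for real $\zeta$, and
\[
	|B(\zeta+\ii\theta_j)|\le C\,|e^{\Gamma(\zeta)}|
	\qquad\text{for }\zeta\in\mathbb C^2,\ \|\zeta\|\le c\nu^{1/6},\ 0\le j\le3 .
\]
\end{proposition}

\begin{proof}
It suffices to find an analytic function $F$ with $F(0)=0$ such that, on a ball of this form,
\begin{enumerate}
\item[(i)] $|B(\zeta+\ii\theta_j)|\le C|e^{F(\zeta)}|$ for all $j$;
\item[(ii)] $F$ differs by $O(1)$ from its Taylor polynomial of degree two, and the quadratic part
of that polynomial is $O(\|\zeta\|^2)$.
\end{enumerate}
Indeed, $Be^{-F}$ is then bounded and equals one at the origin. By the Schwarz lemma, $\log B-F$ is
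analytic and bounded on a ball smaller by a constant factor. By Cauchy's estimates, so are the terms
of its Taylor polynomial of degree two. Hence $\Gamma-F=O(1)$ on that ball, and both claims follow.

Write $z'=ze^{\zeta_1}$ and $t'=t+\zeta_2$. An argument $\zeta$ attached to an object of
Section~\ref{sec:structure} means evaluation at $(z',t')$. Then
\begin{equation}\label{eq:B}
	B(\zeta+\ii\theta_j)=e^{n(z'-z)}Z_{n,j}(\zeta)/Z_n .
\end{equation}
Let $\mathcal D(r)$ be the polydisc $|\zeta_1|,|\zeta_2|\le r/\sqrt{1+z}$. On $\mathcal D(1)$ we have
$\|g(\zeta)\|_2^2=e^{|z'|-\re z'}\le C$. In cases (I) and (II) we take
\begin{equation}\label{eq:F}
	F(\zeta)=n(z'-z)+(n-1)\log\frac{\lambda(\zeta)}{\lambda(0)},
\end{equation}
where $\lambda(\zeta)$ is the analytic continuation of the top eigenvalue. We use the standard
perturbation theory of an isolated simple eigenvalue~\cite{kato}.

\smallskip
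\emph{Case (I).} On $\mathcal D(1)$ the Hilbert--Schmidt norm of $K_0(\zeta)$ is bounded, because
$e^{2|t'||u|}\le2\cosh(2|t'|u)$ and $|z'|(\cosh2|t'|-1)\le C$. By Cauchy's estimate,
$\|K_0(\zeta)-K_0(0)\|\le\frac18$ on $\mathcal D(c)$. By Lemma~\ref{lem:spectrum} the resolvent of
$K_0(\zeta)$ is then bounded on the circles $|w-\lambda(0)|=\frac14$ and $|w|=\lambda(0)-\frac12$. So
$\lambda(\zeta)$ is analytic on $\mathcal D(c)$, stays within $\frac14$ of $\lambda(0)\in[1,C]$, and
\[
	\|K_0(\zeta)^{n-1}\|\le C|\lambda(\zeta)|^{n-1}.
\]
Let $f\ge0$ be the unit top eigenvector at $\zeta=0$. The Cauchy--Schwarz inequality gives
$1\le(f\tp K_0f)^2\le(f\tp g)^2\|K_0(z,2t)\|\le C(f\tp g)^2$. So $Z_n\ge c\lambda(0)^{n-1}$ for odd $n$,
by the spectral theorem. The same holds for even $n$ because $Z_n\ge Z_{n-1}$. Since $K_2=K_0$, this
proves (i) for even $j$.

The ball $\|\zeta\|\le c\sqrt\nu$ lies in the polydisc just used, if $c$ is small. We claim that $F$
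differs there from a linear form by $O(\nu)$. Cauchy's estimates then give (ii), with a cubic
remainder $O(\|\zeta\|^3/\sqrt\nu)$. If $z$ is bounded below, then $\nu\asymp n$ and the claim is clear
from~\eqref{eq:F}. For small $z$ put $a=ze^{2t}$, $a'=ae^{\zeta_1+2\zeta_2}$ and
$u(x)=a'^{\,x/2}/\sqrt{x!}$. Then
\[
	e^{z'}K_0(\zeta)=uu\tp+E,\qquad E(x,y)=u(x)u(y)\bigl(e^{-2t'\min(x,y)}-1\bigr).
\]
As $E(x,y)=0$ unless $x,y\ge1$, we have $\|E\|=O(z)$ and $u\tp Eu=O(z^2)$. Therefore
$e^{z'}\lambda(\zeta)=e^{a'}+O(z^2)$, and $F=(n-1)(a'-a)+O(z+nz^2)$. Here $nz^2\asymp\nu$, and the
nonlinear part of $(n-1)(a'-a)$ is $O(N|\zeta_1+2\zeta_2|^2)=O(\nu)$. This proves the claim.

Let $j$ be odd. The quotient $B(\zeta+\ii\theta_j)/B(\re\zeta)$ is a characteristic function of the law
tilted further by $\re\zeta$, at a frequency with $\langle\xi\rangle\ge1$. Given every sixth count, the
blocks in between are independent. By Lemma~\ref{lem:block}(a) the quotient has modulus at most
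$Ce^{-cn\min(1,z^2)}\le Ce^{-c\nu}$. Since $F$ is real at real points, (ii) gives
$\re F(\zeta)\ge F(\re\zeta)-C\nu^{1/3}$. Together with $B(\re\zeta)\le Ce^{F(\re\zeta)}$ this proves (i).

\smallskip
\emph{Case (II).} Let $\zeta\in\mathcal D(1)$. Then $\re t'\ge t/2$ and $\re z'\ge z/2$. The norms of
$g$ and $g_\pm$ are bounded, and so is that of $Q_j$, because $|Q_j(x,y)|\le|g(x)g(y)|$. Also
\begin{equation}\label{eq:Theta}
	\log\Theta(\zeta)=\log\Theta(0)+O(\tau\sqrt z\,|\zeta|),\qquad\log\Theta(0)\ge2\tau^2,
\end{equation}
so $|\Theta(\zeta)|\ge e^{\tau^2}$. Summing the exponential series gives
\[
	\sum_x|g(x)g_\pm(x)|=\|g\|_2\|g_\pm\|_2\exp\bigl\{-\tfrac12|z'|(e^{\pm\re t'}-1)^2\bigr\}\le Ce^{-c\tau^2}.
\]
The spectral projections
$\Pi_\pm=(g_+\pm\check g_-)(g_+\pm\check g_-)\tp/(2\pm2r_j/\Theta)$ of $R_j$ are bounded, and the last
display gives $|\tr(\Pi_\pm Q_j)|\le Ce^{-c\tau^2}$. The resolvent of $R_j$ at $w$ has norm at most
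$C/\operatorname{dist}(w,\{0,r_j\pm\Theta\})$. So $K_j=R_j-Q_j$ has two simple eigenvalues
\begin{equation}\label{eq:eig}
	\lambda_{j,\pm}=r_j\pm\Theta-\tr(\Pi_\pm Q_j)+O(1/|\Theta|)=r_j\pm\Theta+O(e^{-c\tau^2}),
\end{equation}
which are analytic on $\mathcal D(1)$, and $\lambda=\lambda_{0,+}$. The remaining spectrum lies inside a
circle of constant radius on which the resolvent is bounded. Thus $Z_{l,j}(\zeta)=\Xi_l+O(C^l)$ for
all $l\ge2$, where $\Xi_l$ is a fixed linear combination of $\lambda_{j,+}^{l-1}$ and
$\lambda_{j,-}^{l-1}$.

The two terms of $\Xi_n$ can nearly cancel. We avoid this cancellation by solving their two-term
recurrence:
\begin{equation}\label{eq:rec}
	\Xi_n=U_{n-2}\,\Xi_3-\lambda_{j,+}\lambda_{j,-}U_{n-3}\,\Xi_2,\qquad
	U_l=\frac{\lambda_{j,+}^l-\lambda_{j,-}^l}{\lambda_{j,+}-\lambda_{j,-}} .
\end{equation}
For $\zeta=0$ and $j=0$ both terms on the right turn out to be positive, and we compare each factor
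with its value there.

Since $n>\tau^4$, the ball $\|\zeta\|\le c\nu^{1/6}$ lies in $\mathcal D(c'/\tau)$, with $c'$ as small as
we wish. On that polydisc $|\Theta(\zeta)/\Theta(0)-1|\le\frac1{10}$ by~\eqref{eq:Theta}. Hence
$|\lambda_{j,\pm}(\zeta)|\le|\lambda(\zeta)|$ for all $j$, by~\eqref{eq:eig}. Put $\kappa_l=1$ for odd $l$
and $\kappa_l=\min\{1,l/\Theta(0)\}$ for even $l$. As $|\lambda_{j,+}+\lambda_{j,-}|\le3$,
\[
	|U_l|\le C\kappa_l|\lambda(\zeta)|^{l-1}.
\]
For $\zeta=0$ and $j=0$, Lemma~\ref{lem:spectrum} gives $1-\lambda\le\lambda_{0,-}<0$, and so
$U_l\ge c\kappa_l\lambda(0)^{l-1}$.

For $l=2,3$ and real parameters, $Z_l$ is within a factor four of
$\max_\varepsilon\E_ze^{tL_\varepsilon}$. The coefficients of $L_\varepsilon$ sum to zero, so the logarithm
of each expectation has gradient $O(zt)$ in $(\log z,t)$. It therefore changes by $O(1)$ on
$\mathcal D(c'/\tau)$. Consequently
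\[
	|Z_{l,j}(\zeta)|\le CZ_l(|z'|,\re t')\le CZ_l\qquad(l=2,3),
\]
while $Z_3\ge Z_2\ge e^{\tau^2}$. Put $\Omega=\kappa_{n-2}Z_3+\kappa_{n-3}\Theta(0)Z_2\ge e^{\tau^2}$.
Now~\eqref{eq:rec} gives
\[
	|Z_{n,j}(\zeta)|\le C\,\Omega\,|\lambda(\zeta)|^{n-3},\qquad Z_n\ge c\,\Omega\,\lambda(0)^{n-3};
\]
the remainders $O(C^n)$ are absorbed because $\tau_0$ is large. Since $|\lambda(\zeta)|\asymp\lambda(0)$,
(i) follows from~\eqref{eq:B}.

For (ii) write $F=F_0+F_1+\text{const}$, where
\begin{equation}\label{eq:F0}
	F_0=z'+(n-1)z'\cosh2t',\qquad F_1=(n-1)\log\{\lambda(\zeta)/\Theta(\zeta)\}.
\end{equation}
The second and third derivatives of $F_0$ are $O(N)$, so its cubic remainder is
$O(\sqrt{\nu/N})=O(1)$. The function $F_1$ is $O(ne^{-\tau^2})$ on $\mathcal D(1)$, which contains a ball
of radius $c\sqrt n$. Its quadratic part is therefore $O(\|\zeta\|^2)$, and its cubic remainder is
$O(e^{-\tau^2}\sqrt{\nu/n})=O(1)$.

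\smallskip
\emph{Case (III).} Let $\mu^\pm$ be the law of $(T,\pm L)$ for independent Poisson counts with means
$ze^{\pm ta_i}$, where $a_i$ are the coefficients of $L$. Its moment generating function is
\[
	B^\pm(\zeta)=\exp\sum_i\bigl(z'e^{\pm t'a_i}-ze^{\pm ta_i}\bigr).
\]
Put $p_\pm=\E_ze^{\pm tL}/Z_n\le1$. Apply Lemma~\ref{lem:cones}(a),(b) at $(|z'|,\re t')$ and use
$n\le\tau^4$. For $|\re\zeta|\le c't$ with $c'$ small, and for any imaginary part, we get
\begin{equation}\label{eq:comb}
	|B(\zeta)-p_+B^+(\zeta)-p_-B^-(\zeta)|\le e^{-\tau^2/2}B^+(\re\zeta).
\end{equation}
Take $F=\log B^+$; (ii) holds as for $F_0$. Now $\nu\le C\tau^6$, so on the ball
$\|\zeta\|\le c\nu^{1/6}$ we have $\|\zeta\|\le c'\tau$ and $|\zeta|\le c't$. In particular
$|B^+(\zeta)|\ge B^+(\re\zeta)e^{-C\|\zeta\|^2}\ge B^+(\re\zeta)e^{-\tau^2/2}$, which controls the error
in~\eqref{eq:comb}.

Adding $\ii\theta_j$ to $\zeta$ leaves the interior terms $z'e^{\pm2t'}$ unchanged, and multiplies the
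two end terms by powers of $\ii$. The end terms have small argument, so
$|B^\pm(\zeta+\ii\theta_j)|\le|B^\pm(\zeta)|$. Finally, by~\eqref{eq:cone}, $p_-B^-/(p_+B^+)$ equals $1$
for even $n$ and $\exp\{-4z'\sinh t'\,(\cosh t'-1)\}$ for odd $n$. The product
$z'\sinh t'\,(\cosh t'-1)$ has argument $O(c')$, so the quotient has modulus at most one. This proves (i).
\end{proof}

\subsection{The local expansion}

\begin{lemma}[The other frequencies]\label{lem:minor}
Assume~\eqref{eq:H}, fix $c_1>0$, and let $\nu$ be large. Then
$|\phi|\le2e^{-c\varrho^2}+Ce^{-c\nu^{1/3}}$. Moreover there is a finite measure $\mu^*$ on
$\mathbb Z^2$, with Fourier transform $\phi^*$, such that
\[
	\sqrt{Nv}\,\sup|\mu-\mu^*|+\sup|\phi-\phi^*|
	+\sqrt{Nv}\int_{\varrho\ge c_1\nu^{1/6}}|\phi^*|\,\mathrm d\theta\le Ce^{-c\nu^{1/3}} .
\]
The integral is taken on the torus, and the constants may depend on $c_1$.
\end{lemma}

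\begin{proof}
In cases (I) and (II) we have $n\ge c\nu^{2/3}$, and we take $\mu^*=\mu$. Condition on all counts
outside the end pairs $(x_1,x_2)$, $(x_{n-1},x_n)$ and at least $cn$ blocks of five cells, chosen so
that no two of these sets are adjacent. They are then independent. Let $\chi_1,\chi_2$ be the
conditional characteristic functions of the contributions of the end pairs. Note that
$\langle4\eta\rangle$ is at most $2\langle\xi+2\eta\rangle+2\langle\xi\rangle$, and also at most
$\langle\xi+2\eta\rangle+\langle\xi-2\eta\rangle$. Lemma~\ref{lem:block}, part (a) for bounded $z$ and
part (b) otherwise, gives
\[
	|\phi|\le(e^{-c\varrho^2}+e^{-cn})\,\E_{z,t}|\chi_1\chi_2| .
\]
The weight of an end pair is a maximum of four exponentials of linear forms. Its conditional law is
therefore at most four times a mixture of product Poisson laws with means $\asymp z$. By
Lemma~\ref{lem:cones}(c) and symmetry, the atoms of its contribution to $(T,d)$ are at most $C/(1+z)$.
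Parseval's identity and the Cauchy--Schwarz inequality give
$\int|\chi_1\chi_2|\le C/(1+z)\le Cn/\sqrt{Nv}$. Since
$\int_{\varrho\ge R}e^{-c\varrho^2}\le Ce^{-cR^2}/\sqrt{Nv}$, both claims follow.

In case (III) take $\mu^*=p_+\mu^++p_-\mu^-$. Here $\tau^2\ge c\nu^{1/3}$, and
$|\phi-\phi^*|\le e^{-\tau^2/2}$ by~\eqref{eq:comb}. Under each product Poisson law with means
$ze^{ta_i(\varepsilon)}$, the pairs $(T,d)$ and $(T,\pm L)$ have atoms at most $C/z$, by
Lemma~\ref{lem:cones}(c). Parts (a) and (b) of that lemma then give
$\sup|\mu-\mu^*|\le Ce^{-\tau^2/2}/z\le C\tau^4e^{-\tau^2/2}/N$. As $n\ge4$, each of $2$ and $-2$ occurs at
least $cn$ times among the $a_i$. The formula for $B^\pm$ therefore gives $|\phi^*|\le2e^{-c\varrho^2}$.
\end{proof}

\begin{theorem}[Local expansion of the tilted law]\label{thm:local}
Assume~\eqref{eq:H} and $\nu\ge\nu_0(A)$. Then $\Sigma_{11}\asymp N$, $s^2\asymp v$ and
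$|c_p(r)|\le C_p\nu^{-|p|/6}$. For every $J\ge0$ and all $(l,k)\in\mathbb Z^2$,
\[
	\bigl|2\pi\sqrt{\det\Sigma}\;\mu(l,k)-h_J(y,2l-k)\bigr|\le C\nu^{-(J+1)/6},
\]
where $y$ is the value of $Y$ at $(T,d)=(l,k)$.
\end{theorem}

\begin{proof}
Let $R$ be a large constant and $\|\theta\|=R$. For large $\nu$ we have $\varrho(\theta)=R$, and
Lemma~\ref{lem:minor} gives $\frac12\ge|\phi(\theta)|\ge1-\frac12\theta\tp\Sigma\theta$. With
Proposition~\ref{prop:mgf} this shows that $\theta\tp\Sigma\theta\asymp\|\theta\|^2$. Hence
$\Sigma_{11}\asymp N$, $\det\Sigma\asymp Nv$ and $s^2\asymp v$.

For $u\in\mathbb C^2$ define $\zeta$ by $\zeta\cdot\{(T,d)-\E_{z,t}(T,d)\}=u\cdot Y$, so that
$\|\zeta\|\asymp|u|$. The entire function
\[
	G_r(u)=\sum_{j=0}^3\ii^{-jr}B(\zeta+\ii\theta_j)e^{-\Gamma(\zeta)}
	=4\,\E_{z,t}\bigl[e^{u\cdot Y-u\cdot u/2};M\equiv r\bigr]=\sum_pc_p(r)\frac{u^p}{p!}
\]
is bounded for $|u|\le2c\nu^{1/6}$, by Proposition~\ref{prop:mgf}. Cauchy's estimates give the bound on
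$c_p(r)$. They also show that the Taylor remainder after degree $J$ is
$O(|u|^{J+1}\nu^{-(J+1)/6})$ for $|u|\le c\nu^{1/6}$.

Apply Fourier inversion to $\mu^*$. By Lemma~\ref{lem:minor} we may keep only four disjoint
neighbourhoods of the points $\theta_j$, and replace $\mu^*,\phi^*$ by $\mu,\phi$. Adding the four
integrals gives
\[
	2\pi\sqrt{\det\Sigma}\;\mu(l,k)=\frac1{2\pi}\int_{|u|\le c\nu^{1/6}}
	e^{-\ii u\cdot y-|u|^2/2}\,G_{2l-k}(\ii u)\,\mathrm du+O(e^{-c'\nu^{1/3}}),
\]
with $u$ real. Insert the Taylor polynomial and extend the integral to $\mathbb R^2$. The monomial
$(\ii u)^p$ contributes $e^{-|y|^2/2}H_p(y)$.
\end{proof}

\section{The tail and the critical values}\label{sec:tail}

\subsection{The saddlepoint expansion}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
By Lemma~\ref{lem:saddle}, condition~\eqref{eq:H} holds with $A=A(\delta)$ on the whole curve from
$(\rho,0)$ to the saddlepoint. On this curve $s^2\le\Var M\le Cv$ by Proposition~\ref{prop:mgf}. Hence
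$k-\E d\le k-k_0\le Cvt$, and so $\nu_k\le C\nu$. In particular Theorem~\ref{thm:local} applies.

We need its error to be summable in $j$. Let $\zeta=(-2,1)/\sqrt v$, so that $\|\zeta\|=1$, and let
$\mu'$ be the law tilted further by $\zeta$. Theorem~\ref{thm:local}, with a larger $A$, gives
$\sup\mu'\le C/\sqrt{Nv}$. By Proposition~\ref{prop:mgf},
\[
	\mu(N,k+j)=B(\zeta)e^{-\zeta\cdot(N,k+j)}\mu'(N,k+j)\le\frac{Ce^{-j/\sqrt v}}{\sqrt{Nv}} .
\]
Also $|h_{2J+1}((0,j/s),r)|\le Ce^{-cj/\sqrt v}$. So the error of the local expansion of order $2J+1$ is
at most $Ce^{-cj/\sqrt v}$, and also at most $C\nu^{-(J+1)/3}$. Take the geometric mean of the two
bounds, and then discard the terms with $J<|p|\le2J+1$ by the bound on $c_p$. For $j\ge0$ this gives
\[
	\bigl|2\pi\sqrt{\det\Sigma}\;\mu(N,k+j)-h_J((0,j/s),2N-k-j)\bigr|
	\le C\nu^{-(J+1)/6}e^{-cj/\sqrt v}.
\]
After multiplication by $e^{-tj}$ these errors sum to $O(\nu^{-(J+1)/6}D)$, where $D=1/(t+v^{-1/2})$.

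The numbers $c_0(r)$ are nonnegative and sum to $4$ over a period. Since $t\le A$, the terms with $p=0$
contribute $\asymp D$ to the sum in~\eqref{eq:PJ}. The other terms contribute $O(\nu^{-1/6}D)$. The
theorem now follows from~\eqref{eq:tilt}.
\end{proof}

\subsection{The corrected limit law}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $O^*(\cdot)$ for a bound that holds up to a factor $\Lambda^C$, with $C$ absolute. By taking
$C_0$ large we may assume that $\Lambda\ge\log N$ is large and that $N$ exceeds any fixed power of
$\Lambda$. Put $q=P_S(k)$. The inequality $d\ge|L|$ gives $k\ge\E d\ge c\sqrt N$ and, applied to normal
variables, $q\ge e^{-C\Lambda}$.

\emph{Densities.} The vector $X-\rho\mathbf1$ lies in a translate $\mathcal L$ of the integer lattice of
the hyperplane $\sum_iy_i=0$. Let $U$ be uniform on the fundamental cell
$\{\sum_iu_i(e_{i+1}-e_i):|u_i|\le\frac12\}$, and give this cell volume one. Then
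\[
	\psi(y)=\sqrt n\,(2\pi\rho)^{-(n-1)/2}e^{-|y|^2/(2\rho)}
\]
is a probability density on the hyperplane, and under it $d(y)$ has the law of $\sqrt NS$. By
Bernstein's inequality, the region $\|y\|_\infty>\frac12\Lambda\sqrt\rho$ has multinomial and normal
probability at most $2ne^{-c\Lambda^2}\le q/N$. We therefore work in the box
$\|y\|_\infty\le\Lambda\sqrt\rho$; all effects of its boundary are $O(q/N)$. For lattice points in the
box, Stirling's formula gives
\[
	\pi(y):=\Pr(X-\rho\mathbf1=y)=\psi(y)\{1+\omega(y)+O^*(1/N)\},\qquad
	\omega(y)=\sum_i\frac{y_i^3}{6\rho^2}=O^*(N^{-1/2}).
\]
With $\tilde\psi=\psi\,(1+\omega)$ it follows that
\begin{equation}\label{eq:jitter}
	\tilde\psi(y+U)=\pi(y)-\psi(y)\,\frac{y\cdot U}\rho+O^*\Bigl(\frac{\psi(y)}N\Bigr),
	\qquad\frac{y\cdot U}\rho=O^*(N^{-1/2}).
\end{equation}

\emph{Boundary layers.} Use the coordinates $D_i=y_{i+1}-y_i$, in which $d=\sum_i|D_i|$. Let
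$\beta=Cn$. For sums over lattice points of the box we claim that
\begin{equation}\label{eq:layers}
	\sum_{|d(y)-k|\le\beta}\psi(y)=O^*\Bigl(\frac q{\sqrt N}\Bigr),\qquad
	\sum_{|d(y)-k|\le\beta,\ |D_i|\le\beta}\psi(y)=O^*\Bigl(\frac qN\Bigr).
\end{equation}
Near the box, $\psi$ changes by a bounded factor when each $D_i$ moves by at most
$\sqrt N\Lambda^{-C}$. So the sums may be replaced by integrals, with a larger $\beta$. Dilate the first
region by $1+5j\beta/k$, for $1\le j\le\sqrt N\Lambda^{-C'}$ with $C'$ large. The images are disjoint,
they lie in $\{d\ge k\}$, and each has normal measure at least $c$ times that of the region. This gives
the first bound. For the second, translate $D_i$ by $3j'\beta$ and dilate the other coordinates by
$1+10j\beta/k$, with $j$ and $j'$ in the same range. The images have the same three properties.

\emph{Reduction to the layer.} Since $\omega$ is odd and $d$ is even,
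\[
	q=\sum_y\E\bigl[\tilde\psi(y+U);\ d(y+U)\ge k-\tfrac12\bigr]+O(q/N).
\]
We have $d(U)\le2(n-1)$. Cells with $d(y)<k-2n$ contribute nothing. A cell with $d(y)>k+2n$ contributes
$\pi(y)+O^*(\psi(y)/N)$, by~\eqref{eq:jitter} and $\E U=0$; the sum of $\psi$ over these cells is $O(q)$.
On the remaining cells we replace $\tilde\psi(y+U)$ and $\pi(y)$ by $\psi(y)$, using the first bound
in~\eqref{eq:layers}. Hence
\begin{equation}\label{eq:Delta}
	q-\Pr(d\ge k)=\sum_y\psi(y)\bigl\{\Pr\bigl(d(y+U)\ge k-\tfrac12\bigr)-\mathbf1\{d(y)\ge k\}\bigr\}
	+O^*(q/N).
\end{equation}

\emph{Cancellation.} Suppose that all $|D_i|>2$, with signs $\varepsilon$, and let $d(y)=k+j$. Then
$d(y+U)=d(y)+L_\varepsilon(U)$, and the expression in braces equals
\[
	\Delta_\varepsilon(j)=\Pr\bigl(L_\varepsilon(U)\ge-j-\tfrac12\bigr)-\mathbf1\{j\ge0\}.
\]
The law of $L_\varepsilon(U)$ is continuous and symmetric, so
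$\Delta_\varepsilon(-1-j)=-\Delta_\varepsilon(j)$. By Lemma~\ref{lem:cones}(d) there is a vector
$e_\varepsilon=e_i-e_{i'}$ with $L_\varepsilon(e_\varepsilon)=1$. Pair $y$ with $y-(2j+1)e_\varepsilon$,
which lies on the level $-1-j$. The values of $\psi$ at the two points differ by a factor
$1+O^*(N^{-1/2})$. So the paired terms of~\eqref{eq:Delta} total $O^*(q/N)$, by the first bound
in~\eqref{eq:layers}. Away from the boundary of the box, a point with a nonzero term remains unpaired
only if some $|D_i|\le Cn$. Such points contribute $O^*(q/N)$ by the second bound.
\end{proof}

\subsection{The combined approximation and the test}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=\gamma/(2C_0)$ and $J$ with $b(J+1)\ge6$. If $\nu_k\ge v^b$, Theorem~\ref{thm:saddle} gives a
relative error $O(1/v)$. If $\nu_k<v^b$, then $n<v^b\le N$, and hence $N/2\le v\le N$. Since
$\E d\le\sqrt{2nN}$, we get $\Lambda\le Cv^b$. Theorem~\ref{thm:limit} then gives a relative error
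$O(v^{-1+\gamma/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Part (a) and the inequality $\hat k_\alpha\ge k_\alpha$ are immediate from Theorem~\ref{thm:main}. The
theorem also gives $\hat k_\alpha\le k$ whenever $k\in\mathcal R_\delta$ and
$\Pr(d\ge k)\le(1-2v^{-1+\gamma})\alpha$. As $\gamma<\frac12$, it remains to show for $k=k_\alpha$ that
\begin{equation}\label{eq:step}
	\Pr(d\ge k+l)\le(1-c/\sqrt v)\Pr(d\ge k),
\end{equation}
with $l=1$ if $N\ge n$ and $l=2$ otherwise.

Let $\nu_k\ge v^b$. By Theorem~\ref{thm:local} and the proof of Theorem~\ref{thm:saddle},
\eqref{eq:step} holds if any $l$ consecutive values of $c_0(r)$ have sum at least $c$. If $N<n$,
Lemma~\ref{lem:block}(a) gives $|\E_{z,t}\ii^M|\le Ce^{-cv}$, so $c_0(r)+c_0(r-1)=2+o(1)$. If $N\ge n$,
condition on $x_2,\ldots,x_n$. As a function of $x_1$, $M$ has increments $3$ below $x_2$ and $1$ above
it. So it takes every residue modulo $4$ on any seven consecutive values of $x_1$. The conditional law
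of $x_1$ dominates one half of a Poisson law with mean $ze^{t}$ or $ze^{-t}$, and these means are
bounded below. Hence $c_0(r)\ge c$.

Let $\nu_k<v^b$, so that $N\ge n$. As a function of $W$, $S$ is $2$-Lipschitz. With $\bar\Phi$ the
standard normal tail, the Gaussian isoperimetric inequality~\cite{borell} gives
\[
	\bar\Phi^{-1}(P_S(k+1))\ge\bar\Phi^{-1}(P_S(k))+\frac1{2\sqrt N}.
\]
Since $\alpha\le\frac12$, we have $P_S(k)\le\frac23$, and so $P_S(k+1)\le(1-c/\sqrt N)P_S(k)$.
Theorem~\ref{thm:limit} at $k$ and $k+1$ now gives~\eqref{eq:step}.
\end{proof}

\section{The ray regime and the deep tail}\label{sec:regimes}

Let $\Psi(u,t)=e^u+\log\lambda(e^u,t)$, let $f\ge0$ be the unit top eigenvector of $K_0$, and put
$A_\pm=\{\sum_x(\pm1)^xf(x)g(x)\}^2$. We write $\varphi$ for the standard normal density.

\begin{corollary}[Many cells]\label{cor:ray}
\begin{enumerate}
\item[(a)] Let $\min(n,v)\to\infty$, let $k_0=\E_\rho d$, and evaluate $s$ at $(z,t)=(\rho,0)$. Then,
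uniformly in $k$,
\[
	s\Pr(d=k)=\bigl\{1+(-1)^ke^{-4\rho}\bigr\}\,\varphi\Bigl(\frac{k-k_0}s\Bigr)+o(1).
\]
In particular $(d-k_0)/s$ is asymptotically standard normal.
\item[(b)] Let $n\to\infty$, with $(\rho,x)=(N/n,k/n)$ in a compact subset of
$\{\rho>0,\ \E_\rho|x_2-x_1|<x<2\rho\}$. The equation $\nabla\Psi(u,t)=(\rho,x)$ has a unique solution with
$t>0$. At this solution, with $I=u\rho+tx-\Psi+\rho-\rho\log\rho$,
\[
	\Pr(d\ge k)\sim\frac{\sqrt\rho\;e^{-nI}}{\lambda\sqrt{2\pi n\det\Psi''}}
	\Bigl\{\frac{A_+}{1-e^{-t}}+(-1)^k\frac{A_-}{1+e^{-t}}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts $\E_{z,t}\ii^M\to0$ by Lemma~\ref{lem:block}(a), so
$c_0(r)=1+(-1)^r\E_{z,t}(-1)^M+o(1)$.

(a) At $(\rho,0)$ we have $\Sigma_{11}=N$, and $\E_\rho(-1)^M=e^{-4\rho}$ by~\eqref{eq:M}. Apply
Theorem~\ref{thm:local} with $J=0$, and divide by $w_N(N)\sim(2\pi N)^{-1/2}$.

(b) By Lemma~\ref{lem:spectrum}, $Z_{n,0}/\lambda^{n-1}\to A_+>0$ and $Z_{n,2}/\lambda^{n-1}\to A_-$. The
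convergence is uniform on a complex neighbourhood of any compact set of parameters with $t\ge0$. So the
tilted mean is $n\nabla\Psi+O(1)$, and $\Sigma=n\Psi''+O(1)$. By Theorem~\ref{thm:local}, $\Psi''$ is
positive definite, which gives uniqueness. By Lemma~\ref{lem:saddle} the saddlepoints of the triples
$(lN,ln,lk)$, $l\to\infty$, stay in a fixed compact set, and any limit point solves the equation. Its $t$
is bounded away from zero, because $\nabla\Psi(\log z,0)=(z,\E_z|x_2-x_1|)$. Use~\eqref{eq:tilt} at this
point. Theorem~\ref{thm:local} and dominated convergence give the expression in braces, divided by
$2\pi n\sqrt{\det\Psi''}$. Stirling's formula for $w_{nz}(N)$ gives the other factors.
\end{proof}

For fixed $n$ the large deviation rate is a minimum over the sign cones of the Legendre transforms of
$\log m_\varepsilon$ on $t\ge0$~\cite[Section~9]{be}. Lemma~\ref{lem:cones}(a) shows that the comb $L$
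attains this minimum at every threshold, so there are no switching points. The prefactor follows by the
argument of Bahadur and Rao~\cite{br}.

\begin{corollary}[A fixed number of cells]\label{cor:fixed}
Fix $n\ge4$ and $\delta>0$, and let $k/\sqrt N\to\infty$ with $k\le(2-\delta)N$. If $t$ solves
$N(\log m_+)'(t)=k$, then
\[
	\Pr(d\ge k)\sim\frac{\{m_+(t)^N+m_-(t)^N\}\,e^{-tk}}{(1-e^{-t})\sqrt{2\pi N(\log m_+)''(t)}} .
\]
The two terms are equal for even $n$. For odd $n$ the second is negligible exactly when
$k/N^{2/3}\to\infty$.
\end{corollary}

\begin{proof}
We have $t\asymp k/N$ and
\[
	0\le\Pr(d\ge k)-\Pr(L\ge k)-\Pr(-L\ge k)\le\sum_{\ell(\varepsilon)\ge1}\Pr(L_\varepsilon\ge k).
\]
Each $L_\varepsilon(X)$ is a sum of $N$ i.i.d.\ variables, of span one by Lemma~\ref{lem:cones}(d). Tilt it
by $t$. The classical local limit theorem gives the stated term for $L$. For every $\varepsilon$ it also gives
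$\Pr(L_\varepsilon\ge k)\le Cm_\varepsilon^Ne^{-tk}/(t\sqrt N)$. If $\ell\ge1$, then
$m_\varepsilon^N\le m_+^Ne^{-cNt^2}$, and this is negligible. For even $n$, $-L$ has the law of $L$. For odd
$n$, $\log(m_+/m_-)\asymp t^3$ by~\eqref{eq:cone}. So the term of $-L$ is negligible if $Nt^3\to\infty$. If
$Nt^3$ is bounded, the tilted mean of $-L$ is $k+O(Nt^2)=k+o(\sqrt N)$, and its variance is asymptotic to
that of $L$. The local limit theorem then gives the second term.
\end{proof}

For fixed $n$ and $x\to\infty$, $\Pr(S>x)\sim2\bar\Phi(x/\sigma_*)$ with
$\sigma_*^2=4-6/n$~\cite[Proposition~4.8]{be}. When $n$ grows, the crossover to this formula takes place at
$x^2=8n\log n+O(n)$, that is, at probabilities $n^{-n}e^{O(n)}$.

\begin{corollary}[Crossover to the Gaussian extreme tail]\label{cor:cross}
Let $n\to\infty$ and $x=k/\sqrt N=o(N^{1/6})$. If $ne^{-x^2/(8n)}\to\kappa\in(0,\infty)$, then
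\[
	\Pr(d\ge k)\sim2e^{\kappa}\,\bar\Phi(x/\sigma_*).
\]
\end{corollary}

\begin{proof}
Take $z=\rho$ and $t=k/(4N)$. Then $\tau^2=x^2/(16n)\sim\frac12\log n$, so we are in case (II). Moreover
$Nt^3\to0$, $\Theta^n\sim e^{2n\tau^2}$ and $n/\Theta\to\kappa$. By~\eqref{eq:eig}, for $l\in\{n-2,n-3\}$ the
ratio $U_l/\Theta^{l-1}$ is asymptotic to $\cosh\kappa$ for odd $l$ and to $\sinh\kappa$ for even $l$. Also
$Z_2\sim2e^{\tau^2}$ and, by Lemma~\ref{lem:cones}, $Z_3\sim2e^{3\tau^2}$. So~\eqref{eq:rec} gives
$Z_n\sim2e^\kappa e^{(2n-3)\tau^2}$.

On the ball of radius $c\nu^{1/6}\to\infty$, both $\log B-F$ and $F_1=O(n/\Theta)$ are bounded. By Cauchy's
estimates, the tilted mean and covariance are the first and second derivatives of $F_0$
in~\eqref{eq:F0}, up to $o(\sqrt N)$ and $o(N)$. They are therefore $(N,k)+o(\sqrt N)$ and
$\operatorname{diag}(N,4N)+o(N)$. Since $t\to0$ and $t\sqrt N\to\infty$, Theorem~\ref{thm:local}
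and~\eqref{eq:tilt} give
\[
	\Pr(d\ge k)\sim\frac{Z_ne^{-tk}}{2t\sqrt{2\pi N}}
	\sim\frac{4e^\kappa}{x\sqrt{2\pi}}\exp\Bigl(-\frac{x^2}8-\frac{3x^2}{16n}\Bigr)
	\sim2e^\kappa\,\bar\Phi(x/\sigma_*).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{Proved.} Under the uniform null, for $n\ge4$ and large $v$, the right tail is determined on
$\mathcal R_\delta$ with relative error $v^{-1+\gamma}$. For $N\ge n$ this is an error of order
$N^{-1+\gamma}$ from the mean up to $(2-\delta)N$, with constants that do not depend on $n$. The condition
on $v$ is natural: \eqref{eq:M} gives $\E(2N-d)\le8v$, so for bounded $v$ the statistic stays within a
bounded expected distance of its maximum.

\emph{Not covered.} We do not treat the last $\delta v$ values of the support, relative errors in the
lower tail, the cyclic statistic, or non-uniform nulls.

\emph{Practical.} The constants $C_0$ and $v_0$ have not been evaluated, and we report no numerical
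comparison. Corollary~\ref{cor:level} is a guarantee for all histograms with sufficiently large $v$. It does
not certify a particular small table, for which the exact algorithm of~\cite{exact} is available.

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{Numerical constants.} A computable bound in Theorem~\ref{thm:saddle} for small $J$ would turn
Corollary~\ref{cor:level} into a certificate at moderate sample sizes.
\item \textbf{The end of the support.} When $2N-k=o(v)$ the tilt is unbounded. Peaks, end cells and valleys
then have means of different orders, and the norm of Section~\ref{sec:tilted} has to be changed.
\item \textbf{General nulls.} The decomposition~\eqref{eq:rank2} has an analogue on each edge, but the trace
argument of Lemma~\ref{lem:spectrum} uses a single symmetric operator. It is open for which profiles a
uniform expansion holds.
\end{enumerate}

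\end{document}
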